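# Deleted but Not Gone: The Exact Leakage of a Column Removed from SMOTE Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent attacks reconstruct the real records behind a dataset generated by SMOTE. We ask what SMOTE reveals about a column that is never released. Suppose a sensitive column is deleted after oversampling and is independent of the other columns, so that the real table without it would disclose nothing. We show that the oversampled table does disclose it, and we determine how much.

For $n$ minority records with $d$ i.i.d. released columns and $\log n/d\to\alpha$, we find the limiting posterior distribution of a record's deleted value, for every number of neighbors $k$ and every oversampling ratio. A polynomial-time attack, InferSMOTE, attains this limit for every bounded, asymmetrically distributed column without knowing any deleted value. A typical record leaks exactly when $\alpha>0$.

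A binary column passes through an erasure channel: each value is either exposed, with precision tending to one, or left at its prior. For a nearly balanced column under heavy oversampling, the erasure probability is $e^{-k\tau}(1+k\tanh(\tau/2))$ for an explicit $\tau$. With $k=5$, a standardized binary column and $d\approx8.5\log n$ Gaussian columns, 99% of the deleted values are exposed in the limit.

## 1 Introduction

SMOTE [1] enlarges a minority class by placing synthetic rows on segments between neighboring records. Ganev et al. [2] showed that these segments give the records away. Their DistinSMOTE attack identifies the real rows of an augmented dataset, and their ReconSMOTE attack recovers real rows from synthetic ones.

One response is to withhold the sensitive column. A data owner who has oversampled a table for internal use might delete a diagnosis or an income before sharing it. Reconstructed records then contain only the remaining columns, and the residual risk appears to be imputation from those columns.

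**The Neighbor Graph.** The segments also reveal which records were neighbors, and neighbors were chosen using all the columns. Suppose the deleted column is binary, and SMOTE treated $j$ as a neighbor of $i$ while passing over a record $l$ that is closer in the released columns. Then $j$ must share the deleted value of $i$, and $l$ must not. Such clues are relative, and a typical record has at most $k$ edges, with $k=5$ by default. It is not evident how much they reveal in total.

**Roadmap.** We answer this question when the deleted column is independent of the released ones, so imputation is useless. We work in the regime $\log n/d\to\alpha$. Our results are:

- An attack, InferSMOTE, with a finite-sample error bound for every released table in general position (Theorem 1).
- The limiting posterior of a deleted value, which InferSMOTE attains. Even an adversary who knows every other deleted value does no better (Theorem 2).
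- An exact formula for the optimal recall on a binary column (Theorem 3 and Table 1), and an exponential bound for general columns (Theorem 4).

| $d/\log n$ | 158 | 46 | 15 | 8.5 |
|---|---|---|---|---|
| $\beta$ (Section 4.3) | 0.05 | 0.1 | 0.2 | 0.3 |
| Real table, column deleted | 0 | 0 | 0 | 0 |
| SMOTE output, prevalence $0.2$ | 0.44 | 0.71 | 0.93 | 0.99 |
| SMOTE output, prevalence $\to1/2$ | 0.45 | 0.73 | 0.95 | 0.99 |

**Table 1:** Limiting optimal recall on a deleted binary column of unit variance, with standard Gaussian released columns, $k=5$ and unbounded oversampling. At any imbalance ratio $r\ge20$, the recall is at least 0.97 times the entry. The values come from Theorem 3 and are not measurements.

**Implications.**

1. SMOTE output can be more revealing than the real table under the same redaction.
2. A sensitive column should be removed before neighbors are computed.
3. Lack of correlation with the released columns does not make a deleted column safe.

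## 2 Preliminaries

**Notation.** The minority records are $(x_i,z_i)\in\mathbb R^d\times\mathbb R$ for $i\le n$, where $z_i$ is the value to be deleted. Write $X=(x_i)$ and $a_{ij}=\|x_i-x_j\|^2$. The list $N(i)$ consists of the $k$ records $j\ne i$ with the smallest *scores*
$$a_{ij}+(z_i-z_j)^2.$$
Ties are broken by the lexicographic order of the $x_j$. Ranking by $a_{ij}$ alone gives the *visible neighbors* of $i$. Logarithms are natural, and TV denotes total variation distance.

**SMOTE.** Each of $m=(r-1)n$ independent draws picks $i$ uniformly, $j\in N(i)$ uniformly and $u\in(0,1)$ uniformly, and interpolates between the two records. The *release* is the augmented minority table without its last column. It is the unordered collection of all $x_i$ and all the rows $x_i+u(x_j-x_i)$. Put
$$\lambda_n=\frac{r-1}{k},\qquad \rho_n=1-\Big(1-\frac1{nk}\Big)^m .$$
Thus $\rho_n$ is the probability that a given pair $(i,j)$ with $j\in N(i)$ is drawn.

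**Privacy Attacks.** An attribute inference attack receives the release and a target's $x_i$. It outputs a guess for $z_i$ or abstains. For a discrete column, *recall* is the probability of a correct answer, and *precision* is that probability given that the attack answers. By symmetry, we take the target to be record 1.

## 3 Related Work

Our first step is the betweenness rule of Ganev et al. [2]. Lautraite et al. [3] extend ReconSMOTE to releases without oversampling, and evaluate membership, linkage and attribute inference attacks on SMOTE and related generators. For other generators, see the linear reconstruction attack of [4] and the systematization in [5]. These works concern attributes that the synthetic table contains. Jayaraman and Evans [6] stress that attribute inference should be compared with imputation, which in our model returns only the prior.

Nearest-neighbor relations are known to leak coordinates, for example in encrypted databases [7]. The closest mathematical work recovers densities or positions from an unweighted neighbor graph [8, 9, 10, 11]. Those guarantees are consistency results in fixed dimension with $k\to\infty$. Here $k$ is any constant, and the graph is undirected and subsampled. A typical value need not be consistently estimable, and we determine the uncertainty that remains. Chen, Kannan and Khanna [12] raise the broader question of learning missing attributes from a latent space graph. We know of no earlier analysis of a column deleted from SMOTE output.

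Two ingredients of our proof are familiar. One is *hubness*, the tendency of a few high-dimensional points to occupy most neighbor lists [13, 14]. The other is the exponential tilting method of Bahadur and Rao [15]. We prove the forms we need in the appendices.

## 4 Inference Attack vs. SMOTE

### 4.1 Adversarial Model

**Assumptions.** The adversary sees one release and knows $k$ and the population law $\mu$ of the deleted column. It knows no individual deleted value and need not know the law of the released columns. As in the analysis of [2], arithmetic is exact.

**Objectives.** For each record, the adversary computes a set $\hat J_i$ of candidate values. The aim is for $\mu(\cdot\mid\hat J_i)$ to approximate the posterior of $z_i$. We set $\mu(\cdot\mid A)=\mu$ when $\mu(A)=0$.

**Data Assumptions.**

**Assumption 1** (Released columns). The entries of $X$ are i.i.d. from a law $\nu$ with a density and a finite sixth moment.

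**Assumption 2** (Deleted column). The $z_i$ are i.i.d. from $\mu$ and independent of $X$. The law $\mu$ has compact support and is not symmetric about its mean.

**Assumption 3** (Scaling). The laws $\nu,\mu$ and the integer $k\ge1$ are fixed. As $n\to\infty$, we have $\log n/d\to\alpha\in[0,\infty)$ and $\lambda_n\to\lambda\in(0,\infty]$. Put $\rho=1-e^{-\lambda}$.

Translate $\mu$ to have mean zero. Let $\mathcal Z$ be the convex hull of its support and $\Delta$ the length of $\mathcal Z$. A compactly supported law is determined by its moments, so we can fix an odd $h$ with $\mathfrak m:=\mathbb E z_1^h\neq0$.

Some way of breaking symmetry is necessary, since negating the whole column leaves the release unchanged. Section 6 treats symmetric laws.

### 4.2 Inference Attack

The attack first estimates the deleted values of records that are close to many others. It then uses those records as landmarks for the rest.

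Put $G=\Delta^2+1$. For distinct $i,j$, the *gap* of a third record $l$ is $a_{il}-a_{ij}$. Call $i$ a *probe* for $j$ if exactly $k-1$ records have gap below $-G$ and exactly $h$ have gap in $[-G,G]$. The latter are the probe's *rivals*.

The $k-1$ closer records always beat $j$ in the list of $i$, and records with gap above $G$ never do. Hence $j\in N(i)$ exactly when $j$ beats all the rivals.

A probe *fits* a cube $C\subset[-G,G]^h$ if its rivals' gaps, in some order, form a point of $C$. Probes are *disjoint* if the sets formed by each probe and its rivals are disjoint. All these notions depend on $X$ alone.

To turn the outcomes of probes into an estimate, let $e(g)=\mathbf 1\{g\ge G-1\}$ and $w_\kappa(g)=1+(\kappa-G)e(g)$. For $\psi:[-G,G]^h\to[0,1]$, define
$$\kappa(\psi)=-\int\psi(g)\,w_0(g_1)\prod_{c=2}^h e(g_c)\,dg,\qquad T(\psi)=\int\psi(g)\prod_{c=1}^h w_{\kappa(\psi)}(g_c)\,dg .$$

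**Algorithm 1: InferSMOTE**

1. Label a row real if it does not lie strictly between two other rows. *Join* two real rows if some row lies strictly between them.
2. For each record $j$ and each integer $1\le L\le\log n$, divide $[-G,G]^h$ into $L^h$ equal open cubes. For each cube, greedily select up to $L$ disjoint probes for $j$ that fit it, in lexicographic order. Let $L_j$ be the largest $L$ for which every cube receives $L$ probes, or $0$ if there is none.
3. If $L_j=0$, set $\hat z_j=0$. Otherwise use the cubes of level $L_j$. On each cube, let $\hat\psi_j$ be the fraction of its probes that are joined to $j$, divided by $\rho_n$ and capped at 1. Let $\hat z_j$ be the point of $\mathcal Z$ nearest to $\frac12(T(\hat\psi_j)/\mathfrak m)^{1/h}$.
4. Let $\hat N_i(z)$ consist of the $k$ records $l\ne i$ with the smallest $a_{il}+(z-\hat z_l)^2$. Output
$$\hat J_i=\{z\in\mathcal Z:\ \text{every record joined to } i\text{ is in }\hat N_i(z)\}.$$

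**Complexity.** Step 1 examines $O((n+m)^3)$ triples. Steps 2 and 3 use polylogarithmically many cubes per record. In Step 4, differences of scores are affine in $z$, so $\hat J_i$ is a union of intervals determined by $O(n^2)$ breakpoints. The number of arithmetic operations is polynomial in the size of the release.

**Accuracy Analysis.** The first guarantee needs no probabilistic model for $X$.

**Theorem 1** (Landmark accuracy). *Fix any $X$ in which every set of at most five rows is affinely independent. Under Assumption 2, every $j$ with $L_j\ge1$ satisfies*
$$\mathbb E|\hat z_j-z_j|^h\le\frac{C(\mu,h,k)}{\rho_n\sqrt{L_j}} .$$

*Proof.* By uniqueness of barycentric coordinates, Step 1 finds exactly the real rows. It joins $i$ and $j$ exactly when $(i,j)$ or $(j,i)$ was drawn.

Condition on $z_j=t$. For independent $Z,Z_1,\dots,Z_h\sim\mu$, put
$$W_c=(Z-t)^2-(Z-Z_c)^2,\qquad \psi_t(g)=\mathbb P(W_c\le g_c\text{ for all }c).$$
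Since $|W_c|\le G-1$, we have $\int_{W_c}^G e=1$ and $\int_{W_c}^G w_\kappa=\kappa-W_c$. Fubini's theorem gives $\kappa(\psi_t)=\mathbb EW_1=t^2-\mathbb EZ^2$. Given $Z$, the $W_c$ are independent with mean $\kappa(\psi_t)-2tZ$. Therefore
$$T(\psi_t)=\mathbb E\prod_c\big(\kappa(\psi_t)-W_c\big)=(2t)^h\,\mathfrak m. \tag{1}$$

Write $L=L_j$ and fix a cube. For its selected probes $i$, the events $\{j\in N(i)\}$ are independent, by disjointness. The probability of each lies between the values of $\psi_t$ at the lowest and highest corners of the cube.

Let $Y_i$ indicate that $(i,j)$ was drawn, so that $\mathbb EY_i=\rho_n\mathbb P(j\in N(i))$. Two admissible pairs are both drawn with probability at most $\rho_n^2$, so the $Y_i$ have nonpositive covariances. The indicator that $i$ is joined to $j$ differs from $Y_i$ only if $i\in N(j)$, which holds for at most $k$ probes.

The differences between corner values telescope along each diagonal of the grid, and there are at most $hL^{h-1}$ diagonals. Averaging over the cubes gives
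$$\mathbb E\,(2G)^{-h}\|\hat\psi_j-\psi_t\|_1\le\frac hL+\frac{L^{-1/2}+k/L}{\rho_n}.$$
The functional $T$ is Lipschitz in $L^1$ on functions with values in $[0,1]$. The claim follows from (1) and the inequality $|u^{1/h}-v^{1/h}|^h\le2^{h-1}|u-v|$. ∎

### 4.3 Optimality

The released columns enter the limit through a single number. For $\gamma\ge0$, define
$$M_\gamma(s)=\int e^{-\gamma(s-t)^2}\nu(dt),\qquad Q_\gamma(s,dt)=\frac{e^{-\gamma(s-t)^2}}{M_\gamma(s)}\,\nu(dt),$$
$$I(\gamma)=\int \mathrm{KL}\big(Q_\gamma(s,\cdot)\,\|\,\nu\big)\,\nu(ds).$$
The function $I$ increases continuously and strictly from $0$ to $\infty$ (Appendix A). Let $\beta$ solve $I(\beta)=\alpha$. For standard Gaussian columns, this equation is
$$\alpha=\tfrac12\log(1+2\beta)-\frac{\beta}{(1+2\beta)^2}.$$

**The Limit Channel.** Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, and let $Z,Z_1,Z_2,\dots$ be independent draws from $\mu$. Let $\mathcal N(z)$ consist of the $k$ indices $l$ with the smallest $\Gamma_l\,e^{\beta(z-Z_l)^2}$. Form $\mathcal O$ by keeping each element of $\mathcal N(Z)$ independently with probability $\rho$, and put
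$$J=\{z\in\mathcal Z:\mathcal O\subseteq\mathcal N(z)\}.$$

We use two lemmas, which hold under Assumptions 1–3 and are proved in the appendices. Write $a_{(1)}<a_{(2)}<\cdots$ for the ordered values $a_{1j}$, $j\neq1$.

**Lemma 1** (Neighbor distances). *If $\alpha>0$, there are thresholds $t_n(x)$ such that, for every fixed $M$,*
$$\big(a_{(l)}-t_n(x_1)\big)_{l\le M}\ \Rightarrow\ \big(\beta^{-1}\log\Gamma_l\big)_{l\le M}.$$
*If $\alpha=0$, then $a_{(k+1)}-a_{(k)}\to\infty$ in probability.*

**Lemma 2** (Neighbors are landmarks). *Let $\alpha>0$.*

*(i) With probability tending to one, record 1 is in no list $N(i)$.*

*(ii) If $j$ is the $l$-th visible neighbor of record 1, with $l$ fixed, then $L_j\to\infty$ in probability.*

**Theorem 2** (Exact leakage). *Under Assumptions 1–3, let $\Pi$ be the conditional law of $z_1$ given the release and $x_1$.*

*(a) If $\alpha>0$, then*
$$\mathbb P(z_1\in\hat J_1)\to1,\qquad \mathbb E\,\mathrm{TV}\big(\Pi,\ \mu(\cdot\mid\hat J_1)\big)\to0 .$$
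*Moreover, there are couplings with $z_1=Z$ and $\mu(\hat J_1\triangle J)\to0$ in probability.*

*(b) If $\alpha=0$, then $\mathbb E\,\mathrm{TV}(\Pi,\mu)\to0$.*

*Both claims about $\Pi$ remain true if we also condition on $X$, on $z_2,\dots,z_n$, and on all of SMOTE's draws.*

*Proof.* Let $Z'\sim\mu$ be independent of everything else. Then $\mathbb E\mu(A)=\mathbb P(Z'\in A)$ for each random set $A$ below.

*The strongest adversary.* Let $J^*$ be the set of $z\in\mathcal Z$ such that every drawn pair $(i,j)$ still has $j\in N(i)$ after $z_1$ is replaced by $z$. Given $X$ and $z_2,\dots,z_n$, the likelihood of the draws is $(nk)^{-m}\mathbf 1\{z_1\in J^*\}$. So the posterior under the additional conditioning is exactly $\mu(\cdot\mid J^*)$. It suffices to prove the claims for this posterior, because TV is convex and $\hat J_1$ is a function of the release and $x_1$.

*Part (b).* Call $i$ *tight* if its $k$-th and $(k+1)$-th smallest values $a_{ij}$ differ by at most $\Delta^2$. Only a tight record has a list that depends on the deleted column. Replace $z_1$ by $Z'$. If the list of some $i\ne1$ changes, then it contains record 1 before or after the replacement. By exchangeability and Lemma 1,
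$$\mathbb E[1-\mu(J^*)]\le\mathbb P(1\text{ tight})+2\,\mathbb E\#\{i\text{ tight}:1\in N(i)\}=(1+2k)\,\mathbb P(1\text{ tight})\to0 .$$

*Part (a), the limit.* Let $N_1(z)$ be the list of record 1 when $z_1$ is replaced by $z$. Let $O$ be the set of $j$ for which $(1,j)$ was drawn, and put $J_1=\{z\in\mathcal Z:O\subseteq N_1(z)\}$.

If $a_{(M+1)}>a_{(k)}+\Delta^2$, then $N_1(z)$ and $\hat N_1(z)$ lie among the first $M$ visible neighbors for all $z\in\mathcal Z$. By Lemma 1, the limiting probability of this event tends to one as $M\to\infty$.

The deleted values of record 1 and these neighbors are i.i.d. from $\mu$, independently of $X$. Given all the records, any $s$ specified admissible pairs are all undrawn with probability $(1-s/(nk))^m\to(1-\rho)^s$. So $O$ is asymptotically an independent thinning of $N_1(z_1)$.

Index the neighbors by visible rank. We can then couple with the limit channel so that the deleted values agree, the centered distances converge, and the thinnings agree with probability tending to one. At both $z=Z$ and $z=Z'$, the limiting scores $\beta^{-1}\log\Gamma_l+(z-Z_l)^2$ are almost surely distinct. Hence $N_1(z)=\mathcal N(z)$ at both points with probability tending to one, and
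$$\mathbb E\mu(J_1\triangle J)\to0.$$

*Part (a), the attack.* For $d\geq4$, Theorem 1 applies conditionally on almost every $X$. With Lemma 2(ii), it gives $\hat z_j-z_j\to0$ in probability for each of the first $M$ visible neighbors. Since the limiting scores are distinct, $\hat N_1(z)=N_1(z)$ at $z=z_1$ and $z=Z'$ with probability tending to one. By Lemma 2(i), with probability tending to one the records joined to 1 are exactly those of $O$. Therefore
$$\mathbb P(z_1\in\hat J_1)\to1,\qquad \mathbb E\mu(\hat J_1\triangle J_1)\to0.$$

*Part (a), the posterior.* Clearly $J^*\subseteq J_1$. If record 1 is in no list under either $z_1$ or $Z'$, the replacement changes no other record's list. In that case $Z'\in J_1$ implies $Z'\in J^*$. Lemma 2(i) thus gives $\mathbb E\mu(J_1\setminus J^*)\to0$.

Almost surely, $J$ contains a neighborhood of $Z$ in $\mathcal Z$, so $\mu(J)>0$. Hence $\mu(J^*)$ is bounded away from zero in probability, and
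$$\mathrm{TV}\big(\mu(\cdot\mid J^*),\mu(\cdot\mid\hat J_1)\big)\le\frac{\mu(J^*\triangle\hat J_1)}{\mu(J^*)}\to0$$
in probability. As TV is bounded, it also converges in mean. ∎

**Remarks.** For every bounded loss, acting on $\mu(\cdot\mid\hat J_1)$ is asymptotically Bayes optimal among all attacks, whatever their running time. The target's own edges contain at most $k$ clues, but its neighbors have so many probes that their values are effectively public.

## 5 Evaluation of the Limit

Throughout this section, Assumptions 1–3 hold with $\alpha>0$.

### 5.1 Binary Columns

Let $\mu$ put masses $p\ne\frac12$ and $q=1-p$ on two values $z_A,z_B$. Put $\tau=\beta\Delta^2$, $\theta=e^\tau$ and $\Xi=|\mathcal N(z_A)\setminus\mathcal N(z_B)|$. InferSMOTE answers when exactly one of the two values is in $\hat J_1$.

**Theorem 3** (Optimal recall). *The precision of InferSMOTE tends to one, and its recall tends to $1-\varepsilon_\lambda$, where $\varepsilon_\lambda=\mathbb E(1-\rho)^\Xi$ and $0^0=1$. No attack with precision tending to one has a larger limiting recall. We have $1-\varepsilon_\lambda\ge\rho(1-\varepsilon_\infty)>0$ and*
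$$\varepsilon_\infty=(k+1)\int_0^1\left[\min\Big(x,\frac{p(1-x)}{q\theta}\Big)+\min\Big(1-x,\frac{qx}{p\theta}\Big)\right]^k dx. \tag{2}$$
*As $p\to\frac12$ with $\tau$ fixed, this tends to $e^{-k\tau}\big(1+k\tanh(\tau/2)\big)$.*

*Proof.* Both lists have size $k$, so each has $\Xi$ elements outside the other. Both values are in $J$ exactly when the $\Xi$ such elements of $\mathcal N(Z)$ are all discarded, which has probability $\varepsilon_\lambda$. Otherwise, $J$ contains only the true one of the two values. Since $\theta>1$, the event $\Xi\ge1$ has positive probability, and on it an element survives with probability at least $\rho$. Theorem 2 now gives the claims about InferSMOTE.

When both values are in $\hat J_1$, the posterior is asymptotically the prior. Any attack therefore satisfies
$$\mathbb P(\text{wrong answer})\ge\min(p,q)\,\mathbb P(\text{it answers and }z_A,z_B\in\hat J_1)-o(1).$$
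This proves optimality.

It remains to compute $\varepsilon_\infty=\mathbb P(\Xi=0)$. Split the Poisson process by its marks into independent processes $(A_i)$ and $(B_i)$ of rates $p$ and $q$, with $A_0=B_0=0$. For $a+b=k$, both lists consist of $A_1,\dots,A_a,B_1,\dots,B_b$ exactly when $\theta A_a<B_{b+1}$ and $\theta B_b<A_{a+1}$. On this event, $(A_{a+1},B_{b+1})$ has density
$$pq\,e^{-ps-qt}\,\frac{(p\min(s,t/\theta))^a}{a!}\,\frac{(q\min(t,s/\theta))^b}{b!}$$
at $(s,t)$. Sum over $a+b=k$ by the binomial theorem, substitute $ps=Rx$ and $qt=R(1-x)$, and integrate over $R$. This gives (2).

The integral is continuous in $p$. At $p=\frac12$, the bracket equals $1/\theta$ on $[\frac1{1+\theta},\frac\theta{1+\theta}]$ and falls linearly to zero at $0$ and $1$. So (2) equals $\theta^{-k}\big(1+k\frac{\theta-1}{\theta+1}\big)$. ∎

### 5.2 General Columns

Let $\mu_z$ be the probability measure proportional to $e^{-\beta(z-t)^2}\mu(dt)$. The Hellinger affinity $\mathcal A(z,z')=\int\sqrt{d\mu_z\,d\mu_{z'}}$ is less than 1 whenever $z\ne z'$.

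**Theorem 4** (Elimination of false values). *For $z,z'\in\mathcal Z$,*
$$\mathbb P(z'\in J\mid Z=z)\le\big(1-\rho+\rho\,\mathcal A(z,z')\big)^k\le e^{-k\rho(1-\mathcal A(z,z'))}.$$

*Proof.* Given the marked Poisson process, a possible value of $\mathcal O$ has the same probability under $z$ and $z'$ if it lies in both lists. Otherwise it has probability zero under at least one of them. The left side is therefore the affinity between the two laws of the pair consisting of the process and $\mathcal O$.

Retaining only the marks of $\mathcal O$ cannot decrease the affinity. The points $(\Gamma_le^{\beta(z-Z_l)^2},Z_l)$ form a Poisson process with intensity proportional to $dv\,\mu_z(dt)$. So the retained marks are a $\mathrm{Binom}(k,\rho)$ number of independent draws from $\mu_z$, and their affinity is $(1-\rho+\rho\mathcal A)^k$. ∎

### 5.3 Take-Aways

Theorem 4 gives $\mathbb E\mu(J)<1$ whenever $\alpha>0$. Within our model, deletion therefore fully protects a typical record exactly when $d/\log n\to\infty$. For scale, $d/\log n$ is below 8 for the minority class of each of the eight main datasets of [2].

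Raising $k$ at fixed $r$ weakens the recall bound for ReconSMOTE. It does not remove the leakage found here, since $k\rho=k(1-e^{-(r-1)/k})$ increases with $k$.

## 6 InferSMOTE with Relaxed Assumptions

**Synthetic Rows Only.** Suppose the real rows are withheld, $k\ge2$ and $\lambda_n\ge2\log n$. By a union bound, every admissible pair is drawn at least three times with probability tending to one. Almost surely, three synthetic rows are collinear only when they share a segment, because the weights are continuous. By affine independence, the resulting lines meet only at records, and each record is on at least two of them.

Intersecting these lines, as ReconSMOTE does, restores the augmented release. Theorems 2–4 therefore hold with $\lambda=\infty$.

**Symmetric Laws and Several Columns.** Let $\mu$ be any compactly supported law on $\mathbb R^s$ with mean zero and invertible covariance $\Sigma$. Let $\Delta$ be the diameter of its support. Suppose the adversary knows each non-target value independently with a fixed probability $\eta>0$, however small.

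Use $h=1$, omit the cap in Step 3, and weight probe $i$ by $z_i\mathbf 1\{z_i\text{ known}\}/\eta$. This estimates $\chi_t(g)=\mathbb E[Z\mathbf 1\{W_1\le g\}]$, where $W_1=\|Z-t\|^2-\|Z-Z_1\|^2$. Equation (1) is replaced by
$$\int_{-G}^G\chi_t(g)\,dg=\mathbb E[Z(G-W_1)]=2\Sigma t .$$
The error estimate in Theorem 1 applies to the positive and negative parts of each coordinate, with constants depending on $\eta$. So the landmarks are again estimated consistently. The later proofs use neither asymmetry nor $s=1$, and Theorems 2–4 hold for this adversary, including at $p=\frac12$.

## 7 Conclusion

A column continues to affect SMOTE's output after it is deleted, because it helped choose the segments. For i.i.d. released columns in logarithmic dimension, we determined the resulting leakage exactly and gave an efficient attack that attains it.

**Limitations and Future Work.** We ran no experiments. Optimality is asymptotic, and probes are rare configurations, so Algorithm 1 may need a very large $n$ to approach the limit. Table 1 should not be read as a prediction for small datasets with dependent columns. We do not determine the posterior when $d=o(\log n)$. Theorem 2(b) concerns a typical record and does not certify the safety of hubs.

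## References

[1] N. Chawla, K. Bowyer, L. Hall, W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. *JAIR*, 2002.

[2] G. Ganev, R. Nazari, R. Davison, A. Dizche, X. Wu, R. Abbey, J. Silva, E. De Cristofaro. SMOTE and mirrors: Exposing privacy leakage from synthetic minority oversampling. *ICLR*, 2026. arXiv:2510.15083.

[3] H. Lautraite, T. Allard, A.-S. Charest, J.-F. Rajotte, S. Gambs. Neighborhood watch: Privacy risks in seeded local combination synthetic data. arXiv:2608.27037, 2026.

[4] M. S. M. S. Annamalai, A. Gadotti, L. Rocher. A linear reconstruction approach for attribute inference attacks against synthetic data. *USENIX Security*, 2024.

[5] S. Golob, S. Pentyala, M. De Cock. SoK: Reconstruction attacks on synthetic tabular data. arXiv:2606.08372, 2026.

[6] B. Jayaraman, D. Evans. Are attribute inference attacks just imputation? *ACM CCS*, 2022.

[7] E. Kornaropoulos, C. Papamanthou, R. Tamassia. Data recovery on encrypted databases with k-nearest neighbor query leakage. *IEEE S&P*, 2019.

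[8] U. von Luxburg, M. Alamgir. Density estimation from unweighted k-nearest neighbor graphs: a roadmap. *NeurIPS*, 2013.

[9] Y. Terada, U. von Luxburg. Local ordinal embedding. *ICML*, 2014.

[10] T. Hashimoto, Y. Sun, T. Jaakkola. Metric recovery from directed unweighted graphs. *AISTATS*, 2015.

[11] E. Arias-Castro, A. Channarond, B. Pelletier, N. Verzelen. On the estimation of latent distances using graph distances. arXiv:1804.10611.

[12] Y. Chen, S. Kannan, S. Khanna. Near-perfect recovery in the one-dimensional latent space model. arXiv:2006.04351.

[13] C. Newman, Y. Rinott, A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.*, 1983.

[14] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

[15] R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

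[16] L. Breiman. *Probability*. Addison-Wesley, 1968. Chapter 10.

## A Neighbor Distances

Let $F_x(t)=\nu^d\{y:\|x-y\|^2\le t\}$, which is continuous in $t$. Fix $v>0$ and let $x\sim\nu^d$. We construct thresholds $t_n(x)$ such that, in probability,
$$nF_x(t_n(x)+s)\to ve^{\beta s}\quad\text{for every }s\in\mathbb R, \tag{3}$$
$$\beta t_n(x)+\sum_{c=1}^d\log M_\beta(x^c)=-\log n+o(d). \tag{4}$$
Here $x^c$ is the $c$-th coordinate. We realize the coordinates as an infinite i.i.d. sequence and argue almost surely.

**Tilting.** Draw $Y$ from $\bigotimes_cQ_\gamma(x^c,\cdot)$. Let $\|x-Y\|^2$ have mean $S_\gamma$ and variance $\sigma_\gamma^2$, and put $U=\|x-Y\|^2-S_\gamma$. With $H_\gamma=-\gamma S_\gamma-\sum_c\log M_\gamma(x^c)$, a change of measure gives
$$F_x(S_\gamma+s)=e^{-H_\gamma}\,\mathbb E_\gamma\big[e^{\gamma U}\mathbf 1\{U\le s\}\big]. \tag{5}$$

Tilting stochastically decreases each $(x^c-Y^c)^2$. Jensen's inequality gives $0\le-\log M_\gamma(s)\le\gamma\int(s-t)^2\nu(dt)$. The sixth moment of $\nu$ therefore supplies integrable envelopes for the uniform strong law of large numbers. Uniformly for bounded $\gamma$, we get $H_\gamma/d\to I(\gamma)$, while $S_\gamma/d$ and $\sigma_\gamma^2/d$ converge to positive continuous functions. The third absolute moments of the summands of $U$ total $O(d)$.

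Differentiation gives $I'(\gamma)=\gamma\lim\sigma_\gamma^2/d$, which is positive for $\gamma>0$. For $\nu$-almost every $s$, we have $Q_\gamma(s,\cdot)\Rightarrow\delta_s$ as $\gamma\to\infty$. Lower semicontinuity of KL and Fatou's lemma then give $I(\gamma)\to\infty$.

**A Local Limit.** Let $\gamma=\gamma_n$ be any bounded sequence. We claim that the measures $\sqrt{2\pi}\,\sigma_\gamma\mathbb P_\gamma(U\in\cdot)$ converge to Lebesgue measure on bounded intervals, and give uniformly bounded mass to all unit intervals. We follow the standard Fourier argument [16].

Let $\phi_c$ be the characteristic function of the $c$-th summand and $\phi$ that of $U$. The function $(1-|\phi_c(\omega)|^2)/\omega^2$, extended at $\omega=0$ by the variance, is continuous in $(\gamma,\omega)$. It is positive because the summand has no atoms, and it is at most $\int(x^c-t)^4\nu(dt)$. The uniform strong law gives, for each $A$, a constant $c_A>0$ such that eventually
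$$|\phi(\omega)|\le e^{-c_Ad\omega^2}\qquad\text{for }|\omega|\le A.$$
Lyapunov's theorem gives $\phi(\omega/\sigma_\gamma)\to e^{-\omega^2/2}$.

Let $\varphi$ be continuous and integrable with compactly supported Fourier transform. Fourier inversion and dominated convergence give $\sqrt{2\pi}\,\sigma_\gamma\mathbb E_\gamma\varphi(U)\to\int\varphi$, together with a bound uniform over translates of $\varphi$. Take a strictly positive such $\varphi$. Its translates give the bound on unit intervals. The functions $\varphi(u)e^{i\xi u}$ and Lévy's continuity theorem give the convergence.

**The Thresholds.** By (5) and the local limit, $d^{-1}\log F_x(S_\gamma)\to-I(\gamma)$ for each $\gamma>0$. Also $F_x(S_0)\to\frac12$. The intermediate value theorem yields $\gamma_n\to\beta$ with $nF_x(S_{\gamma_n})=v$ for large $n$. Put $t_n(x)=S_{\gamma_n}$. The left side of (4) is then $-H_\beta+o(d)$, which proves (4).

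Multiply the expectation in (5) by $\sqrt{2\pi}\,\sigma_{\gamma_n}$. If $\beta>0$, the product tends to $e^{\beta s}/\beta$. If $\beta=0$, it diverges, while its values at $s$ and at $0$ differ by $O(1)$. In both cases, dividing by the value at $s=0$ proves (3).

*Proof of Lemma 1.* The variables $V_l=nF_{x_1}(a_{(l)})$ are the order statistics of $n-1$ uniform points in $[0,n]$. They converge jointly to $(\Gamma_l)$. For $\beta>0$, take $v=1$ and invert (3), using monotonicity in $s$.

For $\beta=0$, fix $v<v'$ and $s>0$. On the event $V_k<v<v'<V_{k+1}$, (3) gives $a_{(k+1)}-a_{(k)}>s$, except with probability $o(1)$. Finitely many such events have limiting total probability arbitrarily close to one. ∎

## B Neighbors Are Landmarks

We prove Lemma 2. Let $\beta>0$ and $v=1$. By monotonicity and a diagonal argument, choose sets $\mathcal X_n$ with $\nu^d(\mathcal X_n)\to1$ on which (3) and (4) hold uniformly, for $s$ in any compact set. Put
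$$\delta(x,y)=\|x-y\|^2-t_n(x),\qquad B_R(x)=\{y:\delta(x,y)\le R\}.$$

Let $P$ be the law on $\mathbb R^2$ with density $f(s,t)=e^{-\beta(s-t)^2}/M_\beta(s)$ with respect to $\nu^2$. Its first marginal is $\nu$, and its second has density $\bar f(t)=\int f(s,t)\nu(ds)$. Write $f_d$ and $\bar f_d$ for the $d$-fold products. By (4), for each fixed $R$,
$$n\,\mathbf 1\{x\in\mathcal X_n,\ y\in B_R(x)\}\le e^{o(d)}f_d(x,y). \tag{6}$$

We also use a consequence of Hoeffding's inequality. If two laws $P_0,P_1$ differ, there are a constant $c>0$ and *separating sets* $\mathcal T_d$ with $P_0^d(\mathcal T_d^c)+P_1^d(\mathcal T_d)\le2e^{-cd}$.

**Step 1: Neighbors are atypical.** Suppose $\bar f=1$ almost everywhere. Integrating this identity against $M_\beta\,d\nu$ and symmetrizing gives
$$\iint e^{-\beta(s-t)^2}\Big(\frac{M_\beta(t)}{M_\beta(s)}+\frac{M_\beta(s)}{M_\beta(t)}-2\Big)\nu(ds)\nu(dt)=0.$$
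Then $M_\beta$ is constant on a set of positive Lebesgue measure. This is impossible, since $M_\beta$ is positive, real analytic and vanishes at infinity.

Hence there are sets $\mathcal H\subset\mathbb R^d$ with $\nu^d(\mathcal H)+\int_{\mathcal H^c}\bar f_d\,d\nu^d\le2e^{-cd}$. By exchangeability and (6), the probability that record 1 is in some list is at most
$$\nu^d(\mathcal H)+\mathbb E\#\{j\in N(1):x_j\notin\mathcal H\}\le o(1)+k\,\mathbb P\big(x_j\notin B_R(x_1)\text{ for some }j\in N(1)\big).$$
Every $j\in N(1)$ has $a_{1j}\le a_{(k)}+\Delta^2$. Letting $R\to\infty$ and applying Lemma 1 proves (i).

**Step 2: A neighbor is close to many records.** Fix $R>0$ and define
$$A_y=\{x\in\mathcal X_n:|\delta(x,y)|\le R\},\qquad D(y)=n\nu^d(A_y).$$
By (3), $c_n:=\int D\,d\nu^d\to e^{\beta R}-e^{-\beta R}$.

Condition on the event $x_1\in A_{x_2}$, which has probability $c_n/n$. Then $y=x_2$ has density $D/c_n$. Given $y$, the point $x_1$ has law $\nu^d(\cdot\mid A_y)$, and the other records remain i.i.d. from $\nu^d$. By (6), $D\le e^{o(d)}\bar f_d$. So for each fixed $K$,
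$$\mathbb P(D(y)\le K)\le\frac1{c_n}\Big(K\nu^d(\mathcal H)+e^{o(d)}\int_{\mathcal H^c}\bar f_d\,d\nu^d\Big)\to0. \tag{7}$$

**Step 3: Those records have almost disjoint neighborhoods.** Given $y$, draw $x,x'$ independently from $\nu^d(\cdot\mid A_y)$. Write $B=B_{R+G}$. We claim that
$$\mathbb P(x\in B(x'))\to0,\qquad n\nu^d\big(B(x)\cap B(x')\big)\to0\ \text{ in probability}. \tag{8}$$
Given $y$ and $x'$, the first event has probability $O(1/D(y))$, so (7) proves the first claim.

For the second, consider real variables $(\xi',\zeta,\xi,\zeta')$ with density
$$f(\xi',\zeta)\,f(\xi,\zeta)\,f(\xi,\zeta')\,/\,\bar f(\zeta)$$
with respect to $\nu^4$. Let $P'$ be the law of $(\xi',\zeta')$. We show that $P'\neq P$.

Suppose they were equal. For bounded $\varphi$, put $u(s)=\int f(s,t)\varphi(t)\nu(dt)$. Then
$$u(\xi')=\mathbb E[\varphi(\zeta')\mid\xi']=\mathbb E[u(\xi)\mid\xi'].$$
Both $\xi$ and $\xi'$ have law $\nu$, so $\mathbb E(u(\xi)-u(\xi'))^2=0$. Their joint density is positive, so $u$ is constant almost everywhere. As $\varphi$ was arbitrary, $P$ is a product measure. This is false because $e^{2\beta st}$ does not factorize.

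Let $\mathcal T$ be separating sets for $P$ and $P'$. The triple $(y,x,x')$ has density $n^2\mathbf 1\{x,x'\in A_y\}/(c_nD(y))$. The event $D(y)<\bar f_d(y)/d$ has probability at most $1/(c_nd)$. Outside this event, (6) bounds the density by
$$e^{o(d)}f_d(x,y)f_d(x',y)/\bar f_d(y).$$
Also by (6),
$$n\nu^d\big(B(x)\cap B(x')\big)\le e^{o(d)}\int\Big[f_d(x',y')\mathbf 1_{\mathcal T^c}(x',y')+f_d(x,y')\mathbf 1_{\mathcal T}(x',y')\Big]\nu^d(dy').$$
Multiply the two bounds and integrate. Outside the exceptional event, the expectation of the left side is at most $e^{o(d)}\big(P^d(\mathcal T^c)+(P')^d(\mathcal T)\big)\to0$. This proves (8).

**Step 4: Many of them are probes.** Keep the conditioning of Step 2. Fix an open cube $C\subset[-G,G]^h$ and integers $K<K'$. Redraw $K'-1$ of the records $x_3,\dots,x_n$ from $\nu^d(\cdot\mid A_y)$. Call these records and $x_1$ *planted*, and call the remaining records other than $y$ *background*.

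Given $y$, redrawing one of $n'$ i.i.d. points changes the law of their unordered collection by the likelihood ratio $\#\{\text{points in }A_y\}/(n'\nu^d(A_y))$. This ratio has mean one and variance $O(1/D(y))$. By (7), planting therefore changes the law of $y$ and the unordered remaining records by $o(1)$ in total variation.

Choose $h$ disjoint open intervals whose product lies in $C$. For a planted point $x$, the gap of a point $y'$ is $\delta(x,y')-\delta(x,y)$. Consider the event that the background has:

- exactly $k-1$ points with gap below $-G$;
- exactly one point with gap in each chosen interval;
- no other point with gap at most $G$.

All these regions lie in $B(x)$, which has measure $O(1/n)$. Since $|\delta(x,y)|\le R$, (3) shows that each region in the first two items has measure at least a positive constant times $1/n$.

By (8), with probability tending to one, no planted point lies in another's ball and no background point lies in two balls. After the overlaps are removed, the background counts are multinomial on disjoint regions of total measure $O(1/n)$. Given $y$ and the planted points, they are within $o(1)$ in total variation of independent Poisson counts.

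The $K'$ events are thus asymptotically independent, each with probability at least some $c>0$ that does not depend on $K'$. The events that occur give disjoint probes for record 2 that fit $C$. Hence
$$\limsup_n\mathbb P\big(\text{there are no $K$ disjoint such probes}\mid x_1\in A_{x_2}\big)\le\mathbb P\big(\mathrm{Binom}(K',c)<K\big).$$
The right side tends to zero as $K'\to\infty$.

Multiply by $(n-1)c_n/n=O(1)$. The expected number of records $j\neq1$ that satisfy $x_1\in A_{x_j}$ and lack $K$ disjoint probes fitting $C$ then tends to zero. By Lemma 1, the $l$-th visible neighbor satisfies $x_1\in A_{x_j}$ with limiting probability arbitrarily close to one when $R$ is large.

Finally, fix $L$ and apply this to each of the $L^h$ cubes with $K=(h+1)L$. A selected probe and its rivals meet at most $h+1$ members of a disjoint family, so the greedy selection finds $L$ probes in every cube. Thus $\mathbb P(L_j\ge L)\to1$, which proves (ii). ∎
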